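# On the Optimal Complexity of Robust Estimation and Control over Bures-Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-robust estimation, filtering and linear-quadratic control reduce to saddle problems over products of Bures-Wasserstein (BW) balls. Algorithms for these problems repeatedly solve the nominal problem, in which the noise covariances are known. We determine how many nominal solves are needed. The answer depends on one parameter χ, computed from the radii and the nominal covariances, and not on the system, the horizon or the dimension. For χ ≥ 1 and polynomially small accuracy ε, it is Θ(√χ log(1/ε)). The upper bound comes from an accelerated method whose metric is a running average of worst-case covariances. The lower bound holds for every deterministic algorithm. We also prove a system-independent linear rate for projected BW gradient descent, although the objective is not strongly concave. Finally, we solve the robust Kalman filter update by eigendecomposition and a scalar convex search.

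## 1. Introduction

We study saddle problems of the form

$$\mathrm{OPT}=\min_{M\in\mathcal M}\ \max_{\Sigma\in\mathcal W}\ \|M\|_\Sigma^2,\qquad \|M\|_\Sigma^2:=\sum_{i=1}^b\operatorname{tr}(M_i\Sigma_iM_i^\top).\tag{1}$$

Here $\mathcal M$ is a nonempty closed convex set of tuples $(M_1,\dots,M_b)$ of matrices. The set $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_b$ is a product of BW balls with centers $\widehat\Sigma_i\succ0$ and radii $\rho_i>0$. The matrix $M_i$ maps the $i$-th noise source to the error of an estimator or controller. Problem (1) contains Wasserstein-robust MMSE estimation (Nguyen et al., 2023), Kalman filtering (Shafieezadeh-Abadeh et al., 2018) and LQG control (Taşkesen et al., 2023); see Appendix A.

Write

$$\Phi(M)=\max_{\Sigma\in\mathcal W}\|M\|_\Sigma^2,\qquad f(\Sigma)=\inf_{M\in\mathcal M}\|M\|_\Sigma^2 .$$

A minimizer of $\Phi$ is a robust design, and a maximizer of $f$ is a least-favorable covariance. For $\Sigma\succ0$, let $\operatorname{Nom}(\Sigma)$ be the minimizer that defines $f(\Sigma)$. Computing it is one *nominal solve*, for example one classical LQG design.

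Fan et al. (2024) found a closed form for the BW projection onto a BW ball. They used it to maximize $f$ for the MMSE problem by projected BW gradient steps, with good numerical results. Their convergence theorem, however, requires Euclidean strong convexity. The function $f$ is positively homogeneous, hence linear along rays, so that theorem does not apply to it. This leaves two questions. Why does their method work on (1)? And how much more expensive is the robust problem than the nominal one?

### 1.1. Our Contributions

Let $\lambda_i$ and $\Lambda_i$ be the smallest and largest eigenvalues of $\widehat\Sigma_i$. Define

$$\chi=\max_i\frac{\rho_i(\rho_i+\sqrt{\Lambda_i})}{\lambda_i},\qquad r=\max_i\frac{\rho_i}{\sqrt{\lambda_i}},\qquad L=1+10\chi .$$

Note that $r(1+r)\le\chi$. We measure accuracy relative to the duality gap of the nominal design,

$$\Gamma=\Phi(\operatorname{Nom}(\widehat\Sigma))-f(\widehat\Sigma).$$

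**The optimal number of nominal solves.** Our main result is the following.

**Theorem 1.1.** *Let $\chi>0$ and $0<\varepsilon\le(4L^3)^{-2}$. Consider deterministic algorithms that access $\mathcal M$ only through nominal solves. They must return $M\in\mathcal M$ and $\Sigma\in\mathcal W$ with $\Phi(M)-f(\Sigma)\le\varepsilon\Gamma$. The optimal worst-case number of solves, over instances with parameter $\chi$, is*

$$\Theta\left(1+\frac{\log(1/\varepsilon)}{\log(1+\chi^{-1/2})}\right),$$

*with absolute constants. For $\chi\ge1$ this is $\Theta(\sqrt\chi\log(1/\varepsilon))$.*

The bound does not involve $\mathcal M$. In control, it is therefore uniform over the horizon, the dynamics and the cost matrices, and it needs no stability or observability assumption. When each $\rho_i$ is of order $\sqrt{\lambda_i}$, it grows only as the fourth root of the largest condition number $\Lambda_i/\lambda_i$.

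The upper bound has two ingredients. First, at every point, $\Phi$ lies globally between two quadratics whose Hessians differ by the factor $L$. These Hessians change with the point, so the usual acceleration argument does not give $\sqrt L$. Second, we average the upper quadratics and the lower quadratics with the same weights, which preserves their ratio.

**Projected BW gradient descent without strong convexity.** With explicit block step sizes, the method of Fan et al. converges on (1) in $O((1+\chi)(1+r)^3\log(1/\varepsilon))$ iterations (Theorem 4.1). No assumption on the iterates is needed.

**Closed form for the robust Kalman update.** For one ball and an unconstrained estimator, (1) reduces to a scalar convex minimization. Each evaluation is one eigendecomposition (Proposition A.1).

### 1.2. Related Works

**Optimization over BW balls.** Shafieezadeh-Abadeh et al. (2018) and Taşkesen et al. (2023) give Frank-Wolfe methods with sublinear guarantees. Taşkesen et al. (2025) extend the approach to other divergences. Nguyen et al. (2023) prove a linear Frank-Wolfe rate for MMSE estimation, with constants that depend on the observation matrix. Schöbi et al. (2024) show that accumulation points of averaged best-response schemes are equilibria. We know of no earlier system-independent linear rate for (1), and no lower bound on nominal solves.

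**BW gradient descent.** Dimension-free rates are known for barycenters (Altschuler et al., 2021; Afham, 2026). These results and those of Fan et al. (2024) concern objectives that are Euclidean strongly convex on the relevant region. In (1), the required curvature comes from the constraint.

**Acceleration and lower bounds.** Our lower models are estimate sequences (Nesterov, 2004; Drusvyatskiy et al., 2018). Algorithm 2 resembles a primal-dual splitting method (Chambolle & Pock, 2011), with a relative error test in the style of Solodov & Svaiter (1999). Karimireddy et al. (2018) use point-dependent quadratic bounds to prove unaccelerated linear rates. Our lower bound uses the resisting oracle and tridiagonal chain of Nemirovski & Yudin (1983) and Nesterov (2004), which Woodworth & Srebro (2016) adapted to proximal oracles. Here the algorithm may also choose a new metric at every query.

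## 2. Backgrounds

**Notations.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $|\cdot|$ for the length of a vector. Products and inequalities of tuples are taken blockwise. We omit the index $i$ in arguments about one block.

### 2.1. BW Balls

For any square $U$ with $UU^\top=A$, the BW distance satisfies

$$d(A,B)=\min\{\|U-V\|_F:\ VV^\top=B\},$$

and $d^2(\cdot,B)$ is convex (Bhatia et al., 2019). Put $\widehat U=\widehat\Sigma^{1/2}$, and call $U$ *admissible* if $\|U-\widehat U\|_F\le\rho$. The ball is then the compact convex set

$$\mathcal W=\{UU^\top:\ U\text{ admissible}\}.$$

In particular $\Phi(M)\le(1+r)^2\|M\|^2_{\widehat\Sigma}$, so $\Gamma\le2\chi\,\mathrm{OPT}$. Our bounds therefore also give relative error guarantees.

### 2.2. Nominal Solves

Let $\Sigma\succ0$ and $m=\operatorname{Nom}(\Sigma)$. First-order optimality gives $\langle m\Sigma,M-m\rangle\ge0$ for $M\in\mathcal M$. Equivalently,

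$$\|M\|_\Sigma^2\ge f(\Sigma)+\|M-m\|_\Sigma^2\qquad(M\in\mathcal M).\tag{2}$$

## 3. Quadratic Bounds on the Robust Cost

### 3.1. The Best Response

The worst-case covariance for a fixed design is known up to one scalar (see, e.g., Nguyen et al., 2023). We need a quantitative form of this fact.

Fix one block and $Y\ne0$, and let $G=Y^\top Y$. For $\gamma>\|G\|$ put $T=(I-G/\gamma)^{-1}$. In an eigenbasis of $G$, one sees that $\|(T-I)\widehat U\|_F$ decreases continuously from $\infty$ to $0$ as $\gamma$ increases. Choose $\gamma$ so that it equals $\rho$, and set

$$V=T\widehat U,\qquad \operatorname{BR}(Y)=VV^\top .$$

For $Y=0$ set $V=\widehat U$ and $\operatorname{BR}(0)=\widehat\Sigma$.

**Lemma 3.1.** *Let $Y\neq0$ and let $U$ be admissible. Put $E=U-V$ and $\delta=\|T^{-1/2}E\|_F$. Then:*

(a) $\|YU\|_F^2\le\|YV\|_F^2-\gamma\delta^2$.

(b) $I\preceq T\preceq(1+r)I$ *and* $\operatorname{BR}(Y)\succeq\lambda I$.

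(c) $\|YE\|_F^2\le\gamma r\delta^2$ *and* $\|YU\|^2\le2\gamma\lambda\chi$.

*Proof.* Let $P=V-\widehat U$, so that $P=GV/\gamma$. Since $\|P+E\|_F\le\rho=\|P\|_F$, we have $2\langle P,E\rangle\le-\|E\|_F^2$. Hence

$$\|YU\|_F^2-\|YV\|_F^2=2\gamma\langle P,E\rangle+\langle E,GE\rangle\le-\langle E,(\gamma I-G)E\rangle=-\gamma\delta^2 .$$

For (b), use $\|T-I\|=\|P\widehat U^{-1}\|\le r$ and $T\widehat\Sigma T\succeq\lambda T^2$.

The first part of (c) follows from $T^{1/2}GT^{1/2}=\gamma(T-I)$. For the second, $G\preceq\gamma(T-I)$ gives

$$\|Y\widehat U\|^2\le\gamma\|\widehat UP\|\le\gamma\rho\sqrt\Lambda .$$

Also $\|Y(U-\widehat U)\|^2\le\gamma\rho^2$. Thus $\|YU\|^2\le2\gamma\rho(\sqrt\Lambda+\rho)\le2\gamma\lambda\chi$. ∎

By (a), $\Phi(Y)=\|Y\|^2_{\operatorname{BR}(Y)}$.

### 3.2. Global Quadratic Bounds

**Proposition 3.2.** *For all tuples $Y,D$, with $\Sigma=\operatorname{BR}(Y)$,*

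$$0\le\Phi(Y+D)-\|Y+D\|_\Sigma^2\le10\chi\|D\|_\Sigma^2.\tag{3}$$

*Moreover, if $X\in\mathcal W$ and $X_i\succeq\lambda_iI$ for all $i$, then*

$$\Phi(Y+D)-\|Y+D\|_\Sigma^2\le20(1+r)\chi\|D\|_X^2.\tag{4}$$

*Proof.* The lower bound holds because $\Sigma\in\mathcal W$. For the upper bounds it suffices to treat one block. Let $U$ be admissible, let $E=U-V$, and put

$$\Delta=UU^\top-VV^\top=EV^\top+UE^\top .$$

We must bound

$$\|(Y+D)U\|_F^2-\|(Y+D)V\|_F^2=I_1+I_2,$$

where

$$I_1=\|YU\|_F^2-\|YV\|_F^2+2\langle D,Y\Delta\rangle,\qquad I_2=\|DU\|_F^2-\|DV\|_F^2 .$$

If $Y=0$ then $I_1=0$, so we assume $Y\ne0$ when bounding $I_1$.

*Proof of (3).* Write

$$\langle D,Y\Delta\rangle=\langle DV,\ YE+YU(V^{-1}E)^\top\rangle .$$

Since $V^{-1}=\widehat U^{-1}T^{-1}$, we have $\|V^{-1}E\|_F\le\delta/\sqrt\lambda$. Lemma 3.1(c) and $r\le\chi$ now give

$$\langle D,Y\Delta\rangle\le(1+\sqrt2)\sqrt{\gamma\chi}\,\delta\,\|D\|_\Sigma .$$

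Apply Lemma 3.1(a) and maximize over $\delta$. This yields $I_1\le(1+\sqrt2)^2\chi\|D\|_\Sigma^2\le6\chi\|D\|_\Sigma^2$.

Next, $\|DE\|_F\le2\rho\|D\|_F\le2r\|D\|_\Sigma$. Hence $I_2\le4r(1+r)\|D\|_\Sigma^2\le4\chi\|D\|^2_\Sigma$.

*Proof of (4).* We have $\|D\|_F\le\|D\|_X/\sqrt\lambda$. An admissible factor of $X$ lies within $2\rho$ of both $U$ and $V$. Therefore $\|DU\|_F$ and $\|DV\|_F$ are at most $(1+2r)\|D\|_X$. Using $\|E\|_F\le\sqrt{1+r}\,\delta$ and $(1+2r)^2r\le4(1+r)\chi$, we get

$$\begin{aligned}\langle D,Y\Delta\rangle&\le\|DV\|_F\|YE\|_F+\|D\|_F\|YU\|\,\|E\|_F\\&\le(2+\sqrt2)\sqrt{\gamma(1+r)\chi}\,\delta\,\|D\|_X .\end{aligned}$$

As before, this gives $I_1\le12(1+r)\chi\|D\|_X^2$. Finally,

$$I_2\le\|DE\|_F(\|DU\|_F+\|DV\|_F)\le4r(1+2r)\|D\|_X^2\le8\chi\|D\|_X^2.\qquad∎$$

Thus $\Phi$ is convex and differentiable, with gradient $2Y\operatorname{BR}(Y)$. It is also coercive, so it has a minimizer $M^\star$ on $\mathcal M$.

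**Corollary 3.3.** *Let $M\in\mathcal M$, $\Sigma=\operatorname{BR}(M)$ and $m=\operatorname{Nom}(\Sigma)$. Then*

$$\Phi\big(M+(m-M)/L\big)\le\Phi(M)-\big(\Phi(M)-f(\Sigma)\big)/L .$$

*Proof.* With $\alpha=1/L$,

$$\|M+\alpha(m-M)\|_\Sigma^2=(1-\alpha)\Phi(M)+\alpha f(\Sigma)-\alpha(1-\alpha)\|m-M\|_\Sigma^2 .$$

Apply (3) and use $\alpha(1-\alpha)=10\chi\alpha^2$. ∎

Taking $M=M^\star$ shows that $\max_{\mathcal W}f=\mathrm{OPT}$ and that $\operatorname{BR}(M^\star)$ is least favorable.

## 4. Analysis of Projected BW Gradient Descent

For $\Sigma\succ0$ and $m=\operatorname{Nom}(\Sigma)$, the Euclidean gradient of $f$ has blocks $G_i=m_i^\top m_i$. The method of Fan et al. (2024), applied to $-f$, is

$$\Sigma_i^+=P_{\mathcal W_i}\big((I+\eta_iG_i)\Sigma_i(I+\eta_iG_i)\big),\tag{5}$$

where $P_{\mathcal W_i}$ is their closed-form BW projection. We choose

$$\eta_i^{-1}=(2+4\chi)\big(\|G_i\|+\|G_i\widehat U_i\|_F/\rho_i\big),$$

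and we leave blocks with $G_i=0$ unchanged.

**Theorem 4.1.** *The iterates $\Sigma^{(t)}$ of (5), started at $\widehat\Sigma$, satisfy*

$$\mathrm{OPT}-f(\Sigma^{(t)})\le\left(1-\frac1{4(5+8\chi)(1+2r)^3}\right)^t\Gamma .$$

The proof is in Appendix B. In each block, the smoothness of $f$ and the curvature supplied by the ball are both proportional to the multiplier $\gamma_i$. The step size $\eta_i$ cancels this factor, and with it all dependence on the system.

## 5. Analysis of Accelerated Methods

In this section, subscripts denote iterations. Both methods update a covariance by $X^+=(1-\alpha)X+\alpha\Sigma$, where $\Sigma$ is a best response. Every $X$ therefore lies in $\mathcal W$ and satisfies the eigenvalue condition of (4). With $m=\operatorname{Nom}(X)$ and $m^+=\operatorname{Nom}(X^+)$, inequality (2) gives

$$f(X^+)\ge(1-\alpha)\big(f(X)+\|m^+-m\|_X^2\big)+\alpha\|m^+\|_\Sigma^2.\tag{6}$$

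### 5.1. An Explicit Method

**Algorithm 1.** Let $\alpha\in(0,1)$ solve $20(1+r)\chi\alpha^2=1-\alpha$. Set $X_0=\widehat\Sigma$ and $M_0=m_0=\operatorname{Nom}(X_0)$. For $t=0,1,\dots$:

1. $\Sigma_t=\operatorname{BR}((1-\alpha)M_t+\alpha m_t)$.
2. $X_{t+1}=(1-\alpha)X_t+\alpha\Sigma_t$ and $m_{t+1}=\operatorname{Nom}(X_{t+1})$.
3. $M_{t+1}=(1-\alpha)M_t+\alpha m_{t+1}$.

**Theorem 5.1.** *Algorithm 1 satisfies*

$$\Phi(M_t)-f(X_t)\le\big(1+(20(1+r)\chi)^{-1/2}\big)^{-t}\,\Gamma .$$

*Proof.* Apply (4) with $D=\alpha(m_{t+1}-m_t)$, and use convexity of $\|\cdot\|_{\Sigma_t}^2$. This gives

$$\Phi(M_{t+1})\le(1-\alpha)\Phi(M_t)+\alpha\|m_{t+1}\|_{\Sigma_t}^2+(1-\alpha)\|m_{t+1}-m_t\|_{X_t}^2 .$$

Subtracting (6) shows that the gap contracts by $1-\alpha$. Finally,

$$\frac1{1-\alpha}\ge1+\frac{\alpha}{\sqrt{1-\alpha}}=1+(20(1+r)\chi)^{-1/2}.\qquad∎$$

Each iteration uses one nominal solve, and one eigendecomposition and scalar root per block. The rate is optimal when $r\le1$.

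### 5.2. The Optimal Method for All Radii

To remove the factor $1+r$, we use (3), whose metric depends on the point. We maintain a global quadratic upper bound on $\Phi$ whose quadratic part is exactly $L\|\cdot\|^2_{X_t}$.

**Algorithm 2.** Let $\beta=\sqrt{2L}$ and $\alpha=1/(1+\beta)$. Set

$$M_0=\operatorname{Nom}(\widehat\Sigma),\quad X_0=\operatorname{BR}(M_0),\quad Z_0=M_0X_0,\quad m_0=\operatorname{Nom}(X_0).$$

For $t=0,1,\dots$:

1. Find $Y_t$, not necessarily in $\mathcal M$, such that $\Sigma_t=\operatorname{BR}(Y_t)$ and $R_t=Y_t\Sigma_t-Z_t-\beta(m_t-Y_t)X_t$ satisfy
$$\|R_t\|_{X_t^{-1}}\le\tfrac\beta2\|m_t-Y_t\|_{X_t}.\tag{7}$$
2. $X_{t+1}=(1-\alpha)X_t+\alpha\Sigma_t$ and $m_{t+1}=\operatorname{Nom}(X_{t+1})$.
3. $M_{t+1}=(1-\alpha)M_t+\alpha m_{t+1}$.
4. $Z_{t+1}=(1-\alpha)Z_t+\alpha Y_t\Sigma_t+\alpha L(m_{t+1}-Y_t)X_t$.

Step 1 can always be carried out. Indeed, $2R_t$ is the gradient at $Y_t$ of the strongly convex function

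$$Y\mapsto\Phi(Y)-2\langle Z_t,Y\rangle+\beta\|Y-m_t\|_{X_t}^2,\tag{8}$$

so its unconstrained minimizer satisfies (7). This function separates over the blocks and does not involve $\mathcal M$.

**Theorem 5.2.** *Algorithm 2 produces $M_t\in\mathcal M$ and $X_t\in\mathcal W$ with*

$$\Phi(M_t)-f(X_t)\le L\big(1+(2L)^{-1/2}\big)^{-t}\,\Gamma .$$

*Proof.* We construct numbers $a_t$ such that

$$\Phi(M_t+D)\le a_t+2\langle Z_t,D\rangle+L\|D\|_{X_t}^2\quad\text{for all }D,\tag{9}$$

and show that $a_t-f(X_t)$ contracts by $1-\alpha$.

By (3), we may take $a_0=\Phi(M_0)$. Corollary 3.3 gives

$$a_0-f(X_0)\le L(\Phi(M_0)-\mathrm{OPT})\le L\Gamma .$$

For the induction step, drop the index $t$ and put $A=m-Y$ and $B=m^+-Y$. Note that $(1-\alpha)/\beta=\alpha$ and $L/\beta^2=1/2$.

*Verifying the upper bound.* We have

$$M^++D=(1-\alpha)(M+B/\beta+D)+\alpha(Y+D).$$

Use convexity of $\Phi$, and then apply (9) to the first point and (3) to the second:

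$$\begin{aligned}\Phi(M^++D)\le{}&(1-\alpha)\big[a+2\langle Z,B/\beta+D\rangle+L\|B/\beta+D\|_X^2\big]\\&+\alpha\big[\|Y\|_\Sigma^2+2\langle Y\Sigma,D\rangle+L\|D\|_\Sigma^2\big].\end{aligned}$$

The right side equals $a^++2\langle Z^+,D\rangle+L\|D\|_{X^+}^2$, where

$$a^+=(1-\alpha)\big(a+\tfrac12\|B\|_X^2\big)+2\alpha\langle Z,B\rangle+\alpha\|Y\|_\Sigma^2 .$$

This is (9) at the next iteration.

*Verifying the contraction.* By (6) and $\|m^+\|_\Sigma^2\ge\|Y\|_\Sigma^2+2\langle Y\Sigma,B\rangle$,

$$\frac{a^+-f(X^+)}{1-\alpha}\le a-f(X)+\tfrac12\|B\|_X^2-\|B-A\|_X^2+\tfrac2\beta\langle Z-Y\Sigma,B\rangle .$$

Now $Z-Y\Sigma=-\beta AX-R$. By (7), the last term is at most $-2\langle AX,B\rangle+\|A\|_X\|B\|_X$. The last three terms therefore sum to at most

$$\|A\|_X\|B\|_X-\|A\|_X^2-\tfrac12\|B\|_X^2\le0 .$$

Hence $a_t-f(X_t)\le(1-\alpha)^tL\Gamma$. Taking $D=0$ in (9) completes the proof. ∎

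*Remark 5.3.* By (4), the function (8) has condition number $O((1+r)\sqrt L)$ in the norm $\|\cdot\|_{X_t}$. Nesterov's method, started at $m_t$, therefore meets (7) after $O((1+r)^{1/2}L^{1/4}\log(2L))$ best responses, independently of $\varepsilon$. Algorithm 2 is optimal in nominal solves. When a nominal solve is as cheap as an eigendecomposition, Algorithm 1 has the better arithmetic bound.

## 6. A Matching Lower Bound

We allow a stronger oracle. A query consists of any $\Sigma\succ0$, possibly outside $\mathcal W$, and any target $C$. The answer is

$$\arg\min_{M\in\mathcal M}\|M-C\|_\Sigma^2 .$$

Computation between queries is unrestricted.

**Theorem 6.1.** *Fix $r>0$, $k\ge1$ and $N\ge1$. Take one ball with center $\widehat\Sigma=\operatorname{diag}(k^2,I_n)$ and radius $r$, where $n=(N+3)^2$. Thus $\chi=r(r+k)$. For every deterministic algorithm making at most $N$ queries, there is an affine space $\mathcal M$ on which its output $M$ is infeasible or satisfies*

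$$\Phi(M)-\mathrm{OPT}\ge\frac{\Gamma}{4L^3}\big(1+\chi^{-1/2}\big)^{-12N}.$$

### 6.1. The Hard Instance

Let $e_0$ be the first coordinate vector. Let $w_0,\dots,w_{N+1}$ be orthonormal vectors orthogonal to $e_0$. With $p_\pm=(1,\pm1)^\top$, define

$$M_\circ=(1,0)^\top e_0^\top,\qquad B_j=\tfrac12\big(p_+w_j^\top+p_-w_{j+1}^\top\big)\quad(0\le j\le N).$$

The matrices $B_j$ are orthonormal. Put $s=(12L)^{-1/2}$ and

$$M(c)=M_\circ+\sum_{j=0}^Nc_jB_j,\qquad\mathcal M=\{M(c):c_0=s\}.$$

A nominal solve weights the two rows of $M(c)$ in the same way. The robust cost weights them differently, and this couples $c_j$ to $c_{j+1}$. The next lemma, proved in Appendix C, shows that the coupling reaches the end of the chain.

**Lemma 6.2.** *For this instance, $\Gamma\le3\chi$. The robust design $M^\star=M(c^\star)$ satisfies*

$$(c_N^\star)^2\ge\frac{(1+\chi^{-1/2})^{-12N}}{12L^2},$$

*and every $M(c)\in\mathcal M$ satisfies $\Phi(M(c))-\mathrm{OPT}\ge|c-c^\star|^2$.*

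### 6.2. The Resisting Oracle

*Proof of Theorem 6.1.* We may assume that exactly $N$ queries are made. Fix $w_0$ arbitrarily, and choose $w_t$ after receiving the $t$-th query $(\Sigma_t,C_t)$. Besides orthonormality, impose two conditions:

- Every $w_l$ with $l\ge t$ is orthogonal to $\Sigma_te_0,\Sigma_tw_0,\dots,\Sigma_tw_{t-1}$ and to both rows of $C_t\Sigma_t$.
- Every $w_l$ with $l>t$ is orthogonal to $\Sigma_tw_t$.

At the end, choose $w_{N+1}$ orthogonal also to both rows of the output. Each vector is subject to at most $\sum_{t=1}^N(t+4)+N+3<n$ linear conditions in $e_0^\perp$. All these choices are therefore possible.

We check that the $t$-th answer does not depend on later choices. Let $j<t\le l$. The first condition gives

$$\langle(M_\circ-C_t)\Sigma_t,B_l\rangle=0 .$$

Both conditions together eliminate every term of $\langle B_j\Sigma_t,B_l\rangle$, except for one term when $j=t-1$ and $l=t$. That term is $\frac14(p_-^\top p_+)\,w_t^\top\Sigma_tw_t$, which is also zero. Hence

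$$\|M(c)-C_t\|_{\Sigma_t}^2=\Big\|M_\circ+\sum_{j<t}c_jB_j-C_t\Big\|_{\Sigma_t}^2+\Big\|\sum_{l\ge t}c_lB_l\Big\|_{\Sigma_t}^2 .$$

The answer thus has $c_l=0$ for $l\ge t$, and it depends only on the query and on $w_0,\dots,w_t$.

Suppose the output is a feasible point $M(c)$. Then $0=M(c)w_{N+1}=\frac12c_Np_-$, so $c_N=0$. By Lemma 6.2, its error is at least $(c^\star_N)^2$. The theorem follows because $\Gamma\le3\chi\le L/3$. ∎

*Proof of Theorem 1.1.* For the upper bound, use Theorem 5.1 if $r\le1$. If $r>1$, then $\chi>2$ and $2L\le21\chi$, and we use Theorem 5.2. In both cases apply $\log(1+\theta x)\ge\theta\log(1+x)$ for $0\le\theta\le1$, together with $\log L\le\log(1/\varepsilon)$.

For the lower bound, at least one solve is needed to produce a feasible point. Since $4L^3\varepsilon\le\sqrt\varepsilon$, Theorem 6.1 gives

$$N\ge\frac{\log(1/\varepsilon)}{24\log(1+\chi^{-1/2})}.\qquad∎$$

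## 7. Conclusion

Making a linear-quadratic design Wasserstein-robust costs $\Theta(\sqrt\chi\log(1/\varepsilon))$ nominal solves in the worst case, for $\chi\ge1$ and polynomially small $\varepsilon$. The same estimates explain why projected BW gradient descent converges linearly on these problems without strong concavity.

Our results require nonsingular nominal covariances. The lower bound concerns deterministic black-box algorithms, and particular structures can be easier, as Proposition A.1 shows. We leave open randomized algorithms, singular centers, and whether the optimal rate for large radii can be reached with one best response per iteration.

## A. Background Examples

For Gaussian nominal laws, the papers cited below reduce robust problems over distributions to problems over linear rules and covariances. We identify the reduced problems with (1). Our proofs do not use the reductions.

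**WDRO-MMSE problem** (Nguyen et al., 2023). For the observation $y=Hx+w$, the estimator $Ky$ has error $(I-KH)x-Kw$. Thus $\mathcal M=\{(I-KH,-K)\}$, and

$$f(\Sigma_x,\Sigma_w)=\operatorname{tr}\big(\Sigma_x-\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w)^{-1}H\Sigma_x\big).$$

This is the objective in the MMSE experiment of Fan et al. (2024). Our rates are uniform in $H$.

**Robust LQG control** (Taşkesen et al., 2023). There is one ball for the initial state, and one for each process and measurement noise. Parametrize causal linear controllers by a block lower triangular gain acting on the purified observations. The weighted state and input trajectory is then $\sum_iM_i\xi_i$, where the $\xi_i$ are the noise sources and each $M_i$ is affine in the gain. So $\mathcal M$ is affine, and a nominal solve is a classical LQG design.

**Robust Kalman update** (Shafieezadeh-Abadeh et al., 2018). There is one ball, around the joint covariance of a signal in $\mathbb R^p$ and an observation in $\mathbb R^l$. Here $\mathcal M=\{[I_p,\,-K]:K\in\mathbb R^{p\times l}\}$. That paper solves the problem by Frank-Wolfe iterations. The following formula is an application of indefinite trace minimization (Kovač-Striko & Veselić, 1995). We have not seen it stated for this problem.

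**Proposition A.1.** *For $\gamma>1$, let $J_\gamma=\operatorname{diag}((\gamma-1)I_p,-I_l)$ and $S_\gamma=\widehat UJ_\gamma^{-1}\widehat U$. Let $\sigma(\gamma)$ be the sum of the $p$ positive eigenvalues of $S_\gamma$. Then*

$$\mathrm{OPT}=\min_{\gamma>1}\ \gamma\big(\rho^2+\sigma(\gamma)\big),$$

*and the function being minimized is convex. At a minimizer, let the columns of $Q$ be orthonormal eigenvectors for the positive eigenvalues, and write $Q^\top\widehat U^{-1}=[C_1,C_2]$. Then $K=-C_1^{-1}C_2$ is the robust gain, and $\operatorname{BR}([I_p,-K])$ is least favorable.*

*Proof.* For $\gamma>\|M\|^2$, define

$$F(M,\gamma)=\max_U\Big\{\|MU\|_F^2+\gamma\big(\rho^2-\|U-\widehat U\|_F^2\big)\Big\}.$$

This function is jointly convex. The maximum is attained at $U=(I-M^\top M/\gamma)^{-1}\widehat U$, which gives

$$F(M,\gamma)=\gamma\rho^2+\gamma\operatorname{tr}\big[(\gamma I-MM^\top)^{-1}M\widehat\Sigma M^\top\big].$$

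We have $F(M,\gamma)\ge\Phi(M)$, with equality at the multiplier of Section 3.1. Every $M\in\mathcal M$ has $\|M\|\ge1$. It therefore suffices to show that, for each $\gamma>1$, the minimum of the trace over $M$ is $\sigma(\gamma)$.

Put $W=M\widehat U$, so that

$$\gamma I-MM^\top=MJ_\gamma M^\top=WS_\gamma^{-1}W^\top .$$

In an eigenbasis, write $S_\gamma=\operatorname{diag}(S_+,-S_-)$ and $W=[W_+,W_-]$. Then

$$0\prec WS_\gamma^{-1}W^\top\preceq W_+S_+^{-1}W_+^\top,$$

so $W_+$ is invertible. Consequently

$$\operatorname{tr}\big[(WS_\gamma^{-1}W^\top)^{-1}WW^\top\big]\ge\operatorname{tr}\big[(W_+S_+^{-1}W_+^\top)^{-1}W_+W_+^\top\big]=\sigma(\gamma).$$

For attainment, note that $(\gamma-1)C_1C_1^\top-C_2C_2^\top=S_+^{-1}\succ0$, so $C_1$ is invertible. The matrix $M=C_1^{-1}[C_1,C_2]$ lies in $\mathcal M$ and has $W_-=0$. It therefore satisfies $\gamma I\succ MM^\top$ and attains equality. ∎

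## B. Proof of Theorem 4.1

**The eigenvalue floor.** We show that $\Sigma\succeq\lambda I$ implies $\Sigma^+\succeq\lambda I$ in each block. Such bounds along geodesics are known (Altschuler et al., 2021), and we include a short proof.

First, $\widetilde\Sigma=(I+\eta G)\Sigma(I+\eta G)\succeq\lambda I$. By Proposition 4.1 of Fan et al. (2024), its projection lies on the geodesic from $\widehat\Sigma$ to $\widetilde\Sigma$. That is, for some $\theta\in[0,1]$,

$$\Sigma^+=R_\theta\widehat\Sigma R_\theta,\qquad R_\theta=(1-\theta)I+\theta R,$$

where $R\succ0$ solves $R\widehat\Sigma R=\widetilde\Sigma$.

The positive definite matrices $A_0=R_\theta^{-1}$ and $A_1=RR_\theta^{-1}$ satisfy $A_j\Sigma^+A_j\succeq\lambda I$. Hence $A_j^2\succeq\lambda(\Sigma^+)^{-1}$. Operator monotonicity of the square root gives $A_j\succeq\sqrt\lambda(\Sigma^+)^{-1/2}$. Since $(1-\theta)A_0+\theta A_1=I$, the claim follows.

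**Verifying the ascent condition.** Let $m=\operatorname{Nom}(\Sigma)$ and $\Delta=\Sigma^+-\Sigma$. Expand $\|M\|^2_{\Sigma^+}$ at $m$, use $\langle m\Sigma,M-m\rangle\ge0$, and complete the square. This gives

$$f(\Sigma^+)-f(\Sigma)\ge\sum_i\Big(\langle G_i,\Delta_i\rangle-\|m_i\Delta_i(\Sigma_i^+)^{-1/2}\|_F^2\Big).\tag{10}$$

Fix a block with $G\ne0$. Let $\gamma,T,V$ be the quantities of Section 3.1 for $Y=m$. Since $\gamma\rho=\|GV\|_F=\|TG\widehat U\|_F$ and $\gamma>\|G\|$,

$$\gamma\le\|G\|+\|G\widehat U\|_F/\rho\le2\gamma .$$

Let $U$ be an admissible factor of $\Sigma$, and define

$$\psi(U')=2\langle GU,U'-U\rangle-\eta^{-1}\|U'-U\|_F^2 .$$

Up to a constant, $\psi(U')=-\eta^{-1}\|U'-(I+\eta G)U\|_F^2$. So some factor $U^+$ of $\Sigma^+$ maximizes $\psi$ over $\{U':U'U'^\top\in\mathcal W\}$.

Put $F=U^+-U$, so that $\Delta=F(U^+)^\top+UF^\top$. Lemma 3.1(c) and the eigenvalue floor give

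$$\|m\Delta(\Sigma^+)^{-1/2}\|_F^2\le\gamma(1+\sqrt{2\chi})^2\|F\|_F^2\le\eta^{-1}\|F\|_F^2 .$$

Also $\langle G,\Delta\rangle\ge2\langle GU,F\rangle$. The block's term in (10) is therefore at least $\psi(U^+)$.

**Verifying the Polyak-Łojasiewicz inequality.** Put $E=V-U$ and $g=\langle G,VV^\top-\Sigma\rangle$. Lemma 3.1(a,b) gives $\gamma\|E\|_F^2\le(1+r)g$. For $\theta\in[0,1]$, the matrix

$$\Sigma_\theta=(1-\theta)\Sigma+\theta VV^\top=(U+\theta E)(U+\theta E)^\top+\theta(1-\theta)EE^\top$$

lies in $\mathcal W$ and satisfies $\Sigma_\theta\succeq\lambda I$.

For $A\succeq\lambda I$ and $B\succeq0$, we have

$$d(A,B)\le\|A^{1/2}-B^{1/2}\|_F\le\|A-B\|_F/\sqrt\lambda .$$

The second inequality follows by pairing the identity $A-B=A^{1/2}Z+ZB^{1/2}$ with $Z=A^{1/2}-B^{1/2}$. The triangle inequality now gives

$$d(\Sigma,\Sigma_\theta)\le\theta\|E\|_F+\theta\|E\|_F^2/\sqrt\lambda\le\theta(1+2r)\|E\|_F .$$

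Let $U'$ be a factor of $\Sigma_\theta$ nearest to $U$, and put $\kappa=(5+8\chi)(1+2r)^3$. Then

$$\psi(U^+)\ge\psi(U')\ge\theta g-(\gamma+\eta^{-1})\,d^2(\Sigma,\Sigma_\theta)\ge(\theta-\kappa\theta^2)g .$$

Choose $\theta=1/(2\kappa)$ and sum over the blocks. Blocks with $G=0$ contribute zero to both sides. We obtain

$$f(\Sigma^+)-f(\Sigma)\ge\frac{\Phi(m)-f(\Sigma)}{4\kappa}\ge\frac{\mathrm{OPT}-f(\Sigma)}{4\kappa}.$$

The initial error is at most $\Gamma$, which proves the theorem. ∎

## C. Proof of Lemma 6.2

**A priori bounds.** We have $\operatorname{BR}(M_\circ)=\operatorname{diag}((k+r)^2,I_n)$. Applying (3) at $M_\circ$ gives

$$|c|^2\le\Phi(M(c))-(k+r)^2\le L|c|^2 .$$

Comparison with $c=(s,0,\dots,0)$ yields $|c^\star|^2\le Ls^2=1/12$. This comparison point is the nominal design, and $f(\widehat\Sigma)=k^2+s^2$. Hence

$$\Gamma\le2rk+r^2+10\chi s^2\le3\chi .$$

Let $\Sigma^\star=\operatorname{BR}(M^\star)\succeq I$. Optimality gives

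$$\langle M^\star\Sigma^\star,B_j\rangle=0\qquad(1\le j\le N).\tag{11}$$

Therefore $\Phi(M(c))\ge\|M(c)\|^2_{\Sigma^\star}\ge\mathrm{OPT}+|c-c^\star|^2$ on $\mathcal M$.

**The least-favorable covariance.** From now on write $c=c^\star$, and set $c_{-1}=c_{N+1}=0$. The rows of $M^\star$ are $a=e_0+u$ and $v$, where

$$u=\tfrac12\sum_{j=0}^{N+1}(c_j+c_{j-1})w_j,\qquad v=\tfrac12\sum_{j=0}^{N+1}(c_j-c_{j-1})w_j .$$

We have $|u|^2+|v|^2=|c|^2\le1/12$ and $v\ne0$. Moreover $u^\top v=0$, because the sum telescopes.

So $a$ and $v$ are eigenvectors of the matrix $T$ of Section 3.1, and $T$ is the identity on their orthogonal complement. Their eigenvalues $\tau_1,\tau_2$ satisfy

$$\tau_1-1=\frac{|a|^2}{\gamma-|a|^2},\qquad\tau_2-1=\frac{|v|^2}{\gamma-|v|^2}.$$

Put $\omega^2=a^\top\widehat\Sigma a/|a|^2=(k^2+|u|^2)/(1+|u|^2)$ and $r_1=(\tau_1-1)\omega$. Then $\max\{1,\frac{12}{13}k^2\}\le\omega^2\le k^2$. The equation defining $\gamma$ reads

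$$r_1^2+(\tau_2-1)^2=r^2 .$$

Since $\gamma>|a|^2\ge1$ and $|v|^2\le1/12$,

$$\tau_2-1\le\min\{1/11,\ r_1/12\}.$$

It follows that $r_1^2\ge\frac{12}{13}r^2$ and $\tau_2^2\le1+\frac15\min\{1,\chi\}$.

From $\Sigma^\star=T\widehat\Sigma T$ we compute

$$\Sigma^\star v=\tau_2^2v,\qquad\Sigma^\star a=\tau_1\big(\widehat\Sigma a+(\tau_1-1)\omega^2a\big).$$

The component of $\Sigma^\star a$ orthogonal to $e_0$ is $\nu u$, where $\nu=(1+r_1/\omega)(1+r_1\omega)$. The bounds above give

$$1+\tfrac{12}{13}\chi\le\nu\le1+2\chi .$$

Since $(1+\chi/2)(1+\frac15\min\{1,\chi\})\le1+\frac45\chi$, the ratio $\mu=\nu/\tau_2^2$ satisfies

$$1+\chi/2\le\mu\le L .$$

**The recurrence.** Equation (11) now becomes

$$(\mu-1)(c_{j-1}+c_{j+1})+2(\mu+1)c_j=0\qquad(1\le j\le N),$$

with $c_0=s$ and $c_{N+1}=0$. With $q=(\sqrt\mu-1)/(\sqrt\mu+1)$, its unique solution is

$$c_j=s(-1)^j\,\frac{q^j-q^{2N+2-j}}{1-q^{2N+2}} .$$

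Because $1-q^2\ge\mu^{-1/2}$, we get

$$c_N^2\ge s^2q^{2N}(1-q^2)^2\ge\frac{q^{2N}}{12L^2}.$$

Finally, $\mu\ge1+\chi/2$ gives

$$q^{-1}\le\big(\sqrt{1+2/\chi}+\sqrt{2/\chi}\big)^2\le(1+3\chi^{-1/2})^2\le(1+\chi^{-1/2})^6.\qquad∎$$
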